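\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\En}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\BR}{\mathcal{BR}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scalar}[1]{\langle#1\rangle}
\newcommand{\lie}{\mathfrak{l}}

\title[Beta-Riesz distributions without densities]{Characterization of beta and beta-Riesz distributions on symmetric cones without density assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

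\begin{abstract}
Let $X$ and $Y$ be independent random variables in the open unit interval of an irreducible symmetric cone, and put $U=e-w(X)Y$ and $V=\tw(U)^{-1}(e-X)$, where $w$ and $\tw$ are Borel multiplication algorithms. Suppose that no non-zero polynomial vanishes almost surely at $Y$, that both algorithms are continuous at $e$, and that one of them is homogeneous and almost everywhere continuous. Without assuming that densities exist, we find all laws for which $U$ and $V$ are independent. The law of $Y$ is beta-Riesz. The law of $X$ has the same form, except that its two factors may refer to different Jordan frames when $w\neq\tw$. Examples show that polynomials cannot be replaced by affine functions, and that continuity at $e$ cannot be dropped for both algorithms.
\end{abstract}
\maketitle

\section{Introduction}

Our starting point is the following property of the beta law: \emph{for independent, non-constant random variables $X$ and $Y$ in $(0,1)$, the variables $U=1-XY$ and $V=(1-X)/U$ are independent exactly when $X$ and $Y$ are beta distributed with parameters of the form $(p_1+p_3,p_2)$ and $(p_3,p_1)$.} Weso{\l}owski \cite{W} obtained it for positive densities with locally integrable logarithms, Lajk\'o and M\'esz\'aros \cite{LM} for arbitrary densities, and Seshadri and Weso{\l}owski \cite{SW} for arbitrary laws.

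Now let $\Omega$ be an irreducible symmetric cone of rank $r$ and dimension $n$, with unit $e$. The basic example is the cone of positive definite real $r\times r$ matrices. The interval $(0,1)$ becomes $\DD=\{x\in\Omega\colon e-x\in\Omega\}$. Products are formed by a multiplication algorithm \cite{OR,CL}, which assigns to each $x\in\Omega$ an automorphism $w(x)$ of the cone with $w(x)e=x$. For matrices one may take $w(x)y=aya^\top$, where $a$ is the square root or the Cholesky factor of $x$. Given two algorithms, put
\begin{equation}\label{UV}
U=e-w(X)Y,\qquad V=\tw(U)^{-1}(e-X).
\end{equation}

The closest earlier result is due to Ko{\l}odziejek \cite{K1}. He assumed that $X$ and $Y$ have continuous, strictly positive densities on $\DD$, and that each algorithm is homogeneous, differentiable, and such that $x\mapsto w(x)^{-1}e$ maps onto $\Omega$. He showed that independence of $U$ and $V$ then forces the densities to be products of $w$- and $\tw$-multiplicative functions. These functions had been found in \cite{K2} for the square root and Cholesky algorithms. Two problems are left open in \cite{K1}: to dispense with densities, and to decide whether some algorithms lead to laws other than beta and beta-Riesz.

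We address both. Call $Y$ \emph{algebraically non-degenerate} if no non-zero polynomial vanishes almost surely at $Y$. This holds when $Y$ has a density, and also for many singular and purely atomic laws. For $r=1$ it says that the support is infinite, which is slightly more than \cite{SW} requires. We assume this of $Y$ and nothing of $X$. We require both algorithms to be continuous at $e$, and only one of them to be homogeneous and almost everywhere continuous. In particular, the map \eqref{UV} may be discontinuous.

Under these assumptions, if $X,Y$ are independent and $U,V$ are independent, then $Y$ is beta-Riesz and $X$ has a density proportional to
\[
\Delta_{s_1+s_3-n/r}(x)\,\Delta'_{s_2-n/r}(e-x),\qquad x\in\DD,
\]
where $\Delta$ and $\Delta'$ are the generalized powers of two Jordan frames. Theorems \ref{direct} and \ref{main} together give a necessary and sufficient condition. If $w=\tw$, one frame suffices and only beta-Riesz laws occur. If $w\ne\tw$, two frames may be needed, and then $X$ is not beta-Riesz (Theorem \ref{explicit} and Remark \ref{two}).

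Other characterizations of matrix beta laws are given in \cite{HR,BW}, and independence properties of beta models on trees are studied in \cite{GSW}. The related characterizations of matrix Kummer and generalized inverse Gaussian laws in \cite{KP,LPW} assume positive densities that are continuous or twice differentiable.

Without densities there is no functional equation to solve, and we work with tangent measures in the sense of Preiss \cite{P}. The idea of shrinking one variable to $0$ and using continuity at $e$ comes from \cite{K3}, where it is applied to continuous functions. Here it produces measures that are relatively invariant under a group of automorphisms. An argument with algebraic groups shows that this group is transitive, so the measures are Riesz measures. A second passage to the limit gives an identity of Lukacs--Olkin--Rubin type \cite{OR,CL} for two infinite measures, from which the law of $Y$ can be read off.

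Section 2 collects facts about cones and their groups, and Section 3 introduces the measures we need. The characterization is proved in Section 4. Section 5 treats invariant laws, and Section 6 gives two examples concerning the assumptions.

\section{Preliminaries}

Our reference for symmetric cones is \cite{FK}. Let $\En$ be a simple Euclidean Jordan algebra of dimension $n$, rank $r$ and Peirce constant $d$, with scalar product $\scalar{x,y}=\tr(xy)$, quadratic representation $P$ and symmetric cone $\Omega$. We write $x\le y$ if $y-x\in\bar\Omega$ and $x<y$ if $y-x\in\Omega$. The norm $\norm{x}$ is the largest absolute value of an eigenvalue of $x$. The sign $\propto$ means equality up to a positive constant factor.

Let $G$ be the identity component of the linear automorphism group of $\Omega$, and let $K$ be the stabilizer of $e$ in $G$. The group $K$ is compact and consists of automorphisms of $\En$. The group $G$ is the identity component of a real algebraic group, the structure group \cite[Section VIII.2]{FK}. Every $g\in G$ with $ge=x$ has the form $P(x^{1/2})k$ with $k\in K$. It preserves the order and satisfies
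\begin{equation}\label{basic}
\begin{gathered}
\det(gy)=\det x\det y,\qquad \operatorname{Det}g=(\det x)^{n/r},\qquad \scalar{x^{-1},gy}=\tr y,\\
\norm{gy}\le\norm{x}\norm{y},\qquad \norm{g^{-1}y}\le\norm{x^{-1}}\norm{y}.
\end{gathered}
\end{equation}

A Jordan frame $(c_1,\dots,c_r)$ determines principal minors $\Delta_1,\dots,\Delta_r$ and a triangular group $\TT\subset G$, which acts simply transitively on $\Omega$ \cite[Section VI.3]{FK}. For $s\in\RR^r$ put
\[
\Delta_s=\Delta_1^{s_1-s_2}\Delta_2^{s_2-s_3}\cdots\Delta_r^{s_r}.
\]
A \emph{power function} is a function $\Delta_s$ for some $s$ and some frame. It is homogeneous of degree $s_1+\dots+s_r$. A number added to $s$ is added to each coordinate.

A \emph{multiplication algorithm} is a Borel map $w\colon\Omega\to G$ with $w(x)e=x$. We write $w_e=w(e)\in K$, and call $w$ \emph{homogeneous} if $w(tx)=tw(x)$ for all $t>0$. The square root algorithm is $w_1(x)=P(x^{1/2})$. The Cholesky algorithm $w_2$ of a frame is the one with values in $\TT$.

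For a continuous function $h\colon\Omega\to(0,\infty)$ define the closed subgroup
\[
G_h=\{g\in G\colon h\circ g\propto h\}.
\]
If $h(e)=1$, then $g\in G_h$ means that $h(gy)=h(ge)h(y)$ for all $y$. We say that $h$ is \emph{adapted} to $w$ if $w(x)w_e^{-1}\in G_h$ for Lebesgue almost every $x\in\DD$. For a power function and a continuous homogeneous algorithm, this is the $w$-multiplicativity of \cite{K1}:
\begin{equation}\label{mult}
h(w(x)y)=h(x)h(w_ey),\qquad x,y\in\Omega.
\end{equation}

We shall use three known results. A linear group is called triangular if it is upper triangular in some real basis.
\begin{enumerate}[(F1)]
\item The positive continuous solutions of \eqref{mult} are the powers of $\det$ when $w=w_1$, and the functions $\Delta_s$ of the given frame when $w=w_2$ \cite[Theorems 3.4 and 3.5]{K2}.
\item The identity component of a real algebraic linear group is the product of a connected triangular subgroup and a compact subgroup, and its maximal connected triangular subgroups are conjugate (Vinberg \cite{V1}).
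\item The commutator algebra of a linear Lie algebra in characteristic $0$ is the Lie algebra of an algebraic group (Chevalley; see \cite[Corollary 7.9]{Bo}).
\end{enumerate}

The next lemma applies (F2) in the way Vinberg did for homogeneous cones \cite{V2}. For related characterizations of Riesz measures by invariance, see \cite{IK}.

\begin{lemma}\label{group}
Let $H$ be a closed subgroup of $G$. Either $He$ is a closed real analytic submanifold of $\Omega$ of dimension less than $n$, or $He=\Omega$. In the second case there is a Jordan frame in which every continuous $h\colon\Omega\to(0,\infty)$ with $h(e)=1$ and $H\subset G_h$ is of the form $\Delta_s$.
\end{lemma}
\begin{proof}
Since $K$ is compact, $H$ acts properly on $\Omega$, so its orbits are closed analytic submanifolds. An orbit of dimension $n$ is also open, and hence equals $\Omega$.

Assume $He=\Omega$ and let $h$ be as in the statement. The map $g\mapsto h(ge)$ is a continuous, hence smooth, character of $H$, so $h$ is smooth. Choose $\xi_1,\dots,\xi_n$ in the Lie algebra of $H$ such that the vectors $\xi_ie$ form a basis of $\En$. The derivative of $\log h$ at $x$ in the direction $\xi_ix$ does not depend on $x$. By Cramer's rule, $\mathrm{d}\log h$ is a rational $1$-form. An element of $G$ lies in $G_h$ exactly when it preserves this form, which is an algebraic condition.

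Let $H_1$ be the identity component of the intersection of all these groups $G_h$. It is the identity component of a real algebraic group, and it is transitive on $\Omega$. By (F2), $H_1=T_1K_1$ with $T_1$ connected triangular and $K_1$ compact. The group $K_1$ fixes the point $\int_{K_1}ke\,\mathrm{d}k\in\Omega$, so $T_1$ is transitive.

The elements of a connected triangular subgroup of $G$ have positive eigenvalues. Such a subgroup therefore meets $K$ trivially and has dimension at most $n$. Thus $T_1$ and $\TT$ are both maximal, and they are conjugate by (F2). As $G=K\TT$, we have $T_1=k\TT k^{-1}$ for some $k\in K$. This is the triangular group of the frame $(kc_i)$, and (F1) completes the proof.
\end{proof}

\begin{remark}
Taking $H=G_h$, we see that for an arbitrary algorithm $w$ every positive continuous solution of \eqref{mult} is a power function.
\end{remark}

\section{Probability distributions}

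For positive continuous functions $h,h'$ on $\Omega$, let $\BB(h,h')$ be the probability law on $\DD$ with density proportional to
\[
h(x)\,h'(e-x)\,\bigl(\det x\,\det(e-x)\bigr)^{-n/r},
\]
provided this function is integrable. When $h=\Delta_s$ and $h'=\Delta_t$ in a common frame, this is the beta-Riesz law $\BR(s,t)$ of \cite{HLZ}. When $h=\det^p$ and $h'=\det^q$, it is the beta law $\BB(p,q)$.

For a power function $h$ put
\[
R_h(\mathrm{d}x)=h(x)(\det x)^{-n/r}I_\Omega(x)\,\mathrm{d}x.
\]
We write $g\nu$ for the image of a measure $\nu$ under $g$. By \eqref{basic}, $gR_h\propto R_h$ if and only if $g\in G_h$, and then
\begin{equation}\label{gR}
gR_h=h(ge)^{-1}R_h.
\end{equation}
If $h,h'$ are power functions and $\BB(h,h')$ exists, then $R_h$ and $R_{h'}$ are finite near $0$. By homogeneity they integrate $e^{-\tr x}$. By \cite[Theorem VII.1.1]{FK}, the parameter $s$ of each of them satisfies
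\begin{equation}\label{range}
s_j>(j-1)d/2,\qquad j=1,\dots,r.
\end{equation}

Let $\nu\ne0$ be a Radon measure on $\bar\Omega$ whose mass on balls grows at most polynomially. We use its Laplace transform in the form
\[
\hat\nu(x)=\int \exp\bigl(-\scalar{x^{-1},c}\bigr)\,\nu(\mathrm{d}c),\qquad x\in\Omega.
\]
This function is positive and analytic, and it determines $\nu$. By \eqref{basic}, $\widehat{g\nu}=\hat\nu\circ g^{-1}$ for $g\in G$. Hence $G_{\hat\nu}=\{g\in G\colon g\nu\propto\nu\}$.

\begin{lemma}\label{riesz}
If $G_{\hat\nu}$ is transitive on $\Omega$, then $h=\hat\nu/\hat\nu(e)$ is a power function. If moreover $\nu$ is concentrated on $\Omega$, then $\nu\propto R_h$.
\end{lemma}
\begin{proof}
The first claim follows from Lemma \ref{group}. For the second, $h^{-1}\nu$ and $(\det x)^{-n/r}\mathrm{d}x$ are Radon measures on $\Omega$ invariant under $G_h$. An invariant Radon measure on a homogeneous space is unique up to a factor.
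\end{proof}

For a random variable $W$ in $\bar\Omega$, let $\mu_W$ be its law, $S_W\subset\En$ its closed support, and $F_W(t)=\Prob(\norm{W}\le t)$. Call $W$ \emph{doubling} if $F_W(2t)\le\kappa F_W(t)$ for some $\kappa$ and all $t>0$. In that case $F_W>0$, and the measures $\mu_{W/t}/F_W(t)$ give mass $1$ to the closed unit ball and mass at most $\kappa^j$ to the ball of radius $2^j$. So every sequence $t_k\to0$ has a subsequence along which these measures converge vaguely on $\En$. The limits are non-zero measures on $\bar\Omega$ of polynomial growth. We call them the \emph{tangent measures} of $W$.

\section{Characterization of generalized beta distributions}

Let $X,Y$ take values in $\DD$, define $U,V$ by \eqref{UV}, and put $C=w(X)Y$. Since $0<C<X<e$, the variables $U$ and $V$ also take values in $\DD$.

We first prove sufficiency. For differentiable algorithms this is \cite[Theorem 1]{K1}. Changing one variable at a time makes differentiability unnecessary.

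\begin{theorem}\label{direct}
Let $w,\tw$ be multiplication algorithms and let $h_1,h_2,h_3$ be power functions such that
\begin{equation}\label{adapt}
h_1,h_3\text{ are adapted to }w,\qquad h_1,h_2\text{ are adapted to }\tw.
\end{equation}
If $X$ and $Y$ are independent and
\begin{equation}\label{laws}
X\sim\BB(h_1h_3,h_2),\qquad w_eY\sim\BB(h_3,h_1),
\end{equation}
then $U$ and $V$ are independent, with $U\sim\BB(h_1h_2,h_3)$ and $\tw_eV\sim\BB(h_2,h_1)$.
\end{theorem}
\begin{proof}
Replacing $w,\tw,Y,V$ by $w(\cdot)w_e^{-1}$, $\tw(\cdot)\tw_e^{-1}$, $w_eY$, $\tw_eV$, we may assume $w_e=\tw_e=\mathrm{Id}$. Put $f_i=h_i\det^{-n/r}$. For fixed $x$ make the linear substitution $c=w(x)y$. By \eqref{basic}, \eqref{adapt} and Fubini's theorem, $(X,C)$ has density proportional to
\[
f_2(e-x)f_1(x-c)f_3(c),\qquad 0<c<x<e.
\]
Now put $u=e-c$ and, for fixed $u$, substitute $e-x=\tw(u)v$. Then $x-c=\tw(u)(e-v)$. So $(U,V)$ has density on $\DD^2$ proportional to
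\[
(\det u)^{n/r}f_1(u)f_2(u)f_3(e-u)\cdot f_2(v)f_1(e-v).\qedhere
\]
\end{proof}

For the converse we need two lemmas. Both are proved under the following assumption.
\begin{quote}
(H) $X,Y$ are independent, $U,V$ are independent, $Y$ is algebraically non-degenerate, $w$ and $\tw$ are continuous at $e$, and $w_e=\tw_e=\mathrm{Id}$.
\end{quote}
Put $Z=e-V$ and $B=X-C$. For $c\in\DD$ define the affine map $T_cz=c+\tw(e-c)z$. Then $C$ and $Z$ are independent, and
\begin{equation}\label{rel}
X=T_CZ,\qquad B=w(X)(e-Y)=\tw(e-C)Z.
\end{equation}
The relations \eqref{UV} are preserved when $(X,Y,w)$ and $(U,V,\tw)$ are interchanged. We call this the \emph{exchange}. It replaces $(C,Z)$ by $(e-X,e-Y)$.

\begin{lemma}\label{edge}
Assume \textup{(H)}. Then:
\begin{enumerate}[\upshape(a)]
\item $V$ is algebraically non-degenerate, and $X,Y,C,Z$ have a common support $M$, which contains $0$ and $e$;
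\item $C$ and $Z$ are doubling;
\item for every tangent measure $\nu$ of $C$ we have $\mu_X\propto\hat\nu\,\mu_Z$, and $w(x)\in G_{\hat\nu}$ for $\mu_X$-almost every $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: $0\in S_X\cap S_Z$.} Let $m_1,m_2>0$ be the essential suprema of $\det U$ and $\det V$. Since $\det(e-X)=\det U\det V$ with independent factors, the essential supremum of $\det(e-X)$ is $m_1m_2$. Let $\Gamma$ be the support of the law of $w(X)$ in $\operatorname{End}(\En)$; it is compact by \eqref{basic}. The inequalities
\[
\det(e-ge)\le m_2\det(e-gy)\le m_1m_2
\]
hold almost surely for $(g,y)=(w(X),Y)$, and hence on all of $\Gamma\times S_Y$.

Choose $g\in\Gamma$ with $\det(e-ge)=m_1m_2$. The polynomial $y\mapsto\det(e-gy)$ is then constant on $S_Y$, and so on $\En$. Comparing $y=e$ with $y=0$ gives $\det(e-ge)=1$. Since $ge\in S_X\subset\bar\DD$, this forces $ge=0$. Thus $0\in S_X$. By \eqref{basic} and \eqref{rel}, $\norm{Z}\le\norm{X}/(1-\norm{X})$, so $0\in S_Z$ as well.

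\emph{Step 2: $C$ is doubling.} Choose $\varepsilon\in(0,1)$ with $\Prob(Z\ge\varepsilon e)\ge1/2$. On this event $X\ge C+\varepsilon(e-C)\ge\varepsilon e$, so $\norm{Y}\le\norm{C}/\varepsilon$. Independence of $C$ and $Z$ gives $F_C(2t)\le2F_Y(2t/\varepsilon)$. On the other hand $\norm{C}\le\norm{X}\norm{Y}$, so $F_C(t)\ge F_X(\varepsilon/2)F_Y(2t/\varepsilon)$. Since $F_X(\varepsilon/2)>0$ by Step 1, $C$ is doubling.

\emph{Step 3: the limit $C\to0$.} Let $\nu=\lim\mu_{C/t_k}/F_C(t_k)$. We have $F_Y\le F_C$, so along a subsequence $\mu_{Y/t_k}/F_C(t_k)$ converges vaguely to a measure $\nu'$ of polynomial growth. For $\phi\in C_c(\Omega)$ and $\psi\in C_c(\En)$, we compute the limit of
\[
\Ex[\phi(X)\psi(C/t_k)]/F_C(t_k)
\]
in two ways.

First condition on $X$. By \eqref{basic}, the functions $\psi\circ w(x)$ with $x\in\supp\phi$ vanish outside a fixed ball. Dominated convergence gives the limit $\int\phi(x)\,(w(x)\nu')(\psi)\,\mu_X(\mathrm{d}x)$. Next condition on $C$. Continuity of $\tw$ at $e$ gives $\Ex\phi(T_cZ)\to\Ex\phi(Z)$ as $c\to0$, so the limit is $\mu_Z(\phi)\nu(\psi)$. Therefore
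\begin{equation}\label{edgeeq}
\mu_X(\mathrm{d}x)\,(w(x)\nu')(\mathrm{d}c)=\mu_Z(\mathrm{d}x)\,\nu(\mathrm{d}c)\quad\text{on }\Omega\times\En.
\end{equation}
In particular $\nu'\ne0$. Integrating $\exp(-\scalar{x^{-1},c})$ with respect to $c$ and using \eqref{basic}, we get $\widehat{\nu'}(e)\,\mu_X=\hat\nu\,\mu_Z$. Hence $\mu_X$ and $\mu_Z$ are equivalent, and \eqref{edgeeq} gives $w(x)\nu'\propto\nu$ for $\mu_X$-almost every $x$. Consequently
\begin{equation}\label{ratio}
w(x)w(x')^{-1}\in G_{\hat\nu}\quad\text{for all }x,x'\text{ in a set of full }\mu_X\text{-measure}.
\end{equation}

\emph{Step 4: supports.} By Fubini's theorem,
\begin{equation}\label{incl}
w(x)S_Y\subset S_C\ \text{ for }\mu_X\text{-a.e. }x,\qquad T_cS_Z\subset S_X\ \text{ for }\mu_C\text{-a.e. }c.
\end{equation}
Since $0\in S_Z$ and $T_c0=c$, we obtain $S_C\subset S_X=S_Z$. So $S_Z$ contains an invertible linear image of $S_Y$, and $V$ is algebraically non-degenerate.

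Thus (H) survives the exchange. The statements $0\in S_X$ and $S_C\subset S_X=S_Z$ then turn into $e\in S_C$ and $S_X\subset S_C=S_Y$. This proves (a). Since $e\in S_X$, we may let $x'\to e$ in \eqref{ratio}, which completes (c).

\emph{Step 5: $Z$ is doubling.} By (a), $p=\Prob(\norm{e-Y}\le1/8)>0$. Let $t\le1/2$. If $\norm{X}\le t$ and $\norm{e-Y}\le1/8$, then $\norm{C}\le t$, $\norm{B}\le t/8$ and $\norm{Z}\le t/4$. Also $\norm{X}\le\norm{C}+\norm{Z}$ always. Hence
\[
pF_C(t/2)F_Z(t/2)\le pF_X(t)\le F_C(t)F_Z(t/4).
\]
As $C$ is doubling, $F_Z(t/2)/F_Z(t/4)$ is bounded for $t\le1/2$. For larger $t$ it is at most $1/F_Z(1/8)$.
\end{proof}

The second lemma passes from polynomials to analytic functions. A set is \emph{Zariski dense} if no non-zero polynomial vanishes on it.

\begin{lemma}\label{analytic}
Assume \textup{(H)}. No non-empty relatively open subset of $M$ lies in a real analytic submanifold of $\En$ of dimension less than $n$. Moreover, an analytic function on $\Omega$ that vanishes on $M\cap\Omega$ is identically zero.
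\end{lemma}
\begin{proof}
We begin with an elementary observation.
\begin{quote}
$(*)$ If an analytic function $f\not\equiv0$ on a connected analytic manifold vanishes on a non-empty set $N$, then some non-empty relatively open subset of $N$ lies in an analytic submanifold of codimension one.
\end{quote}
Indeed, take a point of $N$ where the order of vanishing $j$ of $f$ is smallest. In a chart at this point, all derivatives of $f$ of order $j-1$ vanish on $N$, and one of them has non-zero differential. By $(*)$, the second assertion of the lemma follows from the first.

By \eqref{incl} there are sets $M_1,M_2\subset M\cap\DD$, dense in $M$, such that $w(x)M\subset M$ for $x\in M_1$ and $T_cM\subset M$ for $c\in M_2$. The set $T_cw(x)M\subset M$ is an invertible affine image of $M$, and it shrinks to $\{c\}$ as $x\to0$. Hence \emph{every non-empty relatively open subset of $M$ is Zariski dense}.

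Let $\Sigma$ be an analytic submanifold of least dimension that contains a set $M\cap O\neq\emptyset$ with $O$ open. Suppose $\dim\Sigma<n$. After shrinking, $\Sigma$ is connected and is the zero set of an analytic submersion $\Phi$ on $O$. Choose an open set $O'$ meeting $M$, with compact closure in $O$, such that $\Sigma'=\Sigma\cap O'$ is connected.

Let $\varphi$ be an affine map close to the identity with $\varphi M\subset M$. Then $\Phi\circ\varphi$ vanishes on $M\cap O'$. By $(*)$ and the minimality of $\dim\Sigma$, it vanishes on $\Sigma'$. Thus $\varphi\Sigma'\subset\Sigma$.

Identify the Lie algebra of the affine group of $\En$ with the affine vector fields. Let $\lie$ be the subalgebra of fields tangent to $\Sigma$, and $L$ the corresponding connected group. We claim that \emph{every affine $\varphi$ with $\varphi M\subset M$ that is close enough to the identity belongs to $L$}.

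The argument is that of the closed subgroup theorem. Let $\mathfrak m$ be a linear complement of $\lie$. If the claim fails, there are such maps $\varphi_j=\exp\xi_j\exp\eta_j$ with $\xi_j\in\lie$, $0\ne\eta_j\in\mathfrak m$ and $\xi_j,\eta_j\to0$. The flow of $\xi_j$ preserves $\Sigma$ as long as it stays in $O$. So for large $j$ we have $\Phi(\exp(\eta_j)z)=0$ for all $z\in\Sigma'$. Divide by $|\eta_j|$ and pass to a limit point $\eta\in\mathfrak m\setminus\{0\}$ of $\eta_j/|\eta_j|$. We get $\mathrm{d}\Phi(z)\eta(z)=0$ on $\Sigma'$, and by analyticity on $\Sigma$. So $\eta\in\lie$, a contradiction. This proves the claim.

By continuity of $\tw$ at $e$, we have $T_c\in L$ for all $c\in M_2$ near $0$. The orbit $L\cdot0$ contains these points $c$, so it is Zariski dense. By continuity of $w$ at $e$, the group $L$ also contains a linear map $g=w(x)$ with $x\in M_1$. Its norm is less than $1$, so $g-\mathrm{Id}$ is invertible.

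Let $L'$ be the connected normal subgroup of $L$ with Lie algebra $\lie'=[\lie,\lie]$. For $\xi\in\lie$ the field $\operatorname{Ad}(g)\xi-\xi$ lies in $\lie'$, and its value at $0$ is $(g-\mathrm{Id})\xi(0)$. Hence the orbits $L'\cdot0$ and $L\cdot0$ have the same dimension. By normality, all $L'$-orbits in the connected manifold $L\cdot0$ are open, so $L'\cdot0=L\cdot0$.

Regard affine maps as matrices of size $n+1$. By (F3), $L'$ is the identity component of a real algebraic group, so $L'\cdot0$ is semialgebraic. A Zariski dense semialgebraic set has an interior point. Thus $L\cdot0$ has dimension $n$, and there are $\xi_1,\dots,\xi_n\in\lie$ that are linearly independent at $0$. The determinant of $\xi_1(z),\dots,\xi_n(z)$ is then a non-zero polynomial in $z$. It vanishes on $\Sigma$, because the fields are tangent to $\Sigma$ and $\dim\Sigma<n$. This contradicts the Zariski density of $M\cap O$.
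\end{proof}

We now come to the main result.

\begin{theorem}[Characterization without densities]\label{main}
Let $w$ and $\tw$ be multiplication algorithms that are continuous at $e$. Assume that at least one of them is homogeneous and continuous at Lebesgue almost every point of $\Omega$. Let $X$ and $Y$ be independent random variables in $\DD$, with $Y$ algebraically non-degenerate. Then $U$ and $V$ are independent if and only if \eqref{laws} holds for some power functions $h_1,h_2,h_3$ satisfying \eqref{adapt}.
\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{direct}. For necessity, normalize as in the proof of that theorem, so that (H) holds. We may assume that $w$ is the homogeneous, almost everywhere continuous algorithm. Otherwise we make the exchange, which Lemma \ref{edge}(a) permits, and at the end return to $(X,Y)$ by Theorem \ref{direct}.

\emph{Step 1: a change of measure.} Define a probability by $\mathrm{d}\Prob^*\propto(\det C)^{n/r}\mathrm{d}\Prob$. Since $\det C=\det X\det Y=\det(e-U)$, assumption (H) also holds under $\Prob^*$. Moreover $\mu_X^*\propto\det^{n/r}\mu_X$ and $\mu_Z^*=\mu_Z$.

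Let $\nu$ and $\nu^*$ be any tangent measures of $C$ under $\Prob$ and $\Prob^*$. By Lemma \ref{edge}(c) and continuity,
\[
\widehat{\nu^*}(x)\propto(\det x)^{n/r}\,\hat\nu(x)
\]
on $M\cap\Omega$. By Lemma \ref{analytic}, this holds on all of $\Omega$. The transform of Lebesgue measure on $\Omega$ is proportional to $\det^{n/r}$, so $\nu^*$ is a multiple of the convolution of $\nu$ with that measure. In particular, $\nu^*$ is concentrated on $\Omega$.

If the theorem holds under $\Prob^*$ with $h_1,h_2,h_3$, then it holds under $\Prob$ with $h_1,h_2,h_3\det^{-n/r}$. So from now on we assume that every tangent measure of $C$ is concentrated on $\Omega$.

By Lemma \ref{edge}(b), choose $t_k\to0$ such that the vague limits
\[
\nu_1=\lim_k\mu_{Z/t_k}/F_Z(t_k),\qquad \nu_3=\lim_k\mu_{C/t_k}/F_C(t_k)
\]
exist. By Lemma \ref{edge}(c), the closed orbit $G_{\hat\nu_3}e$ contains $M\cap\Omega$. By Lemmas \ref{group} and \ref{analytic}, it equals $\Omega$. Lemma \ref{riesz} gives $\nu_3\propto R_{h_3}$ for a power function $h_3$, and $w(X)\in G_{h_3}$ almost surely. Let $f_3$ be the density of $R_{h_3}$ on $\En$.

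\emph{Step 2: the limit $X\to0$.} Put $N_k=F_Z(t_k)F_C(t_k)$. Recall that $B=\tw(e-C)Z$, that $C$ and $Z$ are independent, and that $\tw(e-t_kc)\to\mathrm{Id}$ uniformly for bounded $c$. Therefore
\begin{equation}\label{vertex}
N_k^{-1}\mu_{(B/t_k,\,C/t_k)}\to\nu_1\otimes\nu_3\quad\text{vaguely}.
\end{equation}
Addition is a proper map on $\bar\Omega\times\bar\Omega$, so $N_k^{-1}\mu_{X/t_k}\to\sigma=\nu_1*\nu_3$. The measure $\sigma$ has density proportional to $q(x)=\int f_3(x-b)\,\nu_1(\mathrm{d}b)$, and its support contains a translate of $\Omega$.

Positive scalars belong to $G_{h_3}$, so $w(X/t_k)=w(X)/t_k\in G_{h_3}$ almost surely. This group is closed, so it contains $w(x)$ for every continuity point $x$ of $w$ in $\supp\sigma$. Every ray in $\Omega$ meets $\supp\sigma$. By homogeneity, $w(x)\in G_{h_3}$ at every continuity point of $w$. In particular, $h_3$ is adapted to $w$.

Let $\psi\in C_c(\Omega\times\En)$ and put $\Psi(x)=\Ex\,\psi(x,w(x)(e-Y))$. By homogeneity and the independence of $X$ and $Y$,
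\[
\Ex\,\psi(X/t_k,B/t_k)=\Ex\,\Psi(X/t_k).
\]
The function $\Psi$ is bounded, has compact support, and is continuous $\sigma$-almost everywhere. Divide by $N_k$, let $k\to\infty$, and use \eqref{vertex} on the left. This gives
\[
\iint\psi(x,b)f_3(x-b)\,\nu_1(\mathrm{d}b)\,\mathrm{d}x=\int\Psi(x)q(x)\,\mathrm{d}x.
\]
Hence for Lebesgue almost every $x\in\Omega$ we have $q(x)<\infty$ and
\begin{equation}\label{lukacs}
f_3(x-b)\,\nu_1(\mathrm{d}b)=q(x)\,(w(x)\mu_{e-Y})(\mathrm{d}b).
\end{equation}

\emph{Step 3: the law of $Y$.} Let $\Omega_0$ be the set of continuity points $x$ of $w$ such that the last statement holds at $jx$ for every positive integer $j$. Its complement in $\Omega$ is a null set. For $x\in\Omega_0$, write \eqref{lukacs} at $jx$ and substitute $b=w(x)y$:
\begin{equation}\label{lukacs2}
f_3(x)f_3(je-y)\,(w(x)^{-1}\nu_1)(\mathrm{d}y)=q(jx)\,\mu_{j(e-Y)}(\mathrm{d}y).
\end{equation}
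Thus on the set $\{y<je\}$ the measure $w(x)^{-1}\nu_1$ is a multiple of a measure that is concentrated on $\Omega$ and does not depend on $x$. These sets increase to $\En$, and $\nu_1\neq0$. So $\nu_1$ is concentrated on $\Omega$, and the measures $w(x)^{-1}\nu_1$, $x\in\Omega_0$, are proportional to one another.

In other words, $w(x)w(x')^{-1}\in G_{\hat\nu_1}$ for $x,x'\in\Omega_0$. Letting $x'\to e$, we get $w(x)\in G_{\hat\nu_1}$ on $\Omega_0$. The orbit $G_{\hat\nu_1}e$ has positive measure, so it equals $\Omega$ by Lemma \ref{group}. By Lemma \ref{riesz}, $\nu_1\propto R_{h_1}$ for a power function $h_1$ adapted to $w$. Now \eqref{lukacs2} with $j=1$ reads $\mu_{e-Y}(\mathrm{d}y)\propto f_3(e-y)R_{h_1}(\mathrm{d}y)$. That is, $Y\sim\BB(h_3,h_1)$.

\emph{Step 4: the law of $U$.} Apply Lemma \ref{edge} after the exchange, and let $\nu_2$ be a tangent measure of $e-X$. Then $\mu_U\propto\hat\nu_2\,\mu_{e-Y}$, and $\tw(U)\in G_{\hat\nu_2}$ almost surely. By Step 3, $\mu_U$ is equivalent to Lebesgue measure on $\DD$, so $G_{\hat\nu_2}$ is transitive. Hence $h_2=\hat\nu_2/\hat\nu_2(e)$ is a power function adapted to $\tw$, and $U\sim\BB(h_1h_2,h_3)$. Equivalently,
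\begin{equation}\label{lawC}
C\sim\BB(h_3,h_1h_2).
\end{equation}

\emph{Step 5: the limit $B\to0$.} Write $R=R_{h_1}$, and let $\alpha$ be the degree of homogeneity of $h_1$. By Step 3, $t^{-\alpha}\mu_{(e-Y)/t}$ is a fixed multiple of $f_3(e-tb)R(\mathrm{d}b)$. As $t\to0$, it converges vaguely to a positive multiple of $R$. For $\phi\in C_c(\DD)$ and $\psi\in C_c(\En)$ put
\[
I_k=\Ex[\phi(X)\psi(B/t_k)],\qquad J_k=\Ex[\phi(C)\psi(B/t_k)].
\]
Use the two expressions for $B$ in \eqref{rel}, conditioning on $X$ and on $C$ respectively. By dominated convergence,
\begin{align*}
I_k/t_k^{\alpha}&\to\kappa_1\int\phi(x)\,(w(x)R)(\psi)\,\mu_X(\mathrm{d}x),\\
J_k/F_Z(t_k)&\to\kappa_2\int\phi(x)\,(\tw(e-x)R)(\psi)\,\mu_C(\mathrm{d}x),
\end{align*}
with $\kappa_1,\kappa_2>0$ independent of $\phi$ and $\psi$.

If the integrand of $I_k$ or $J_k$ is non-zero, then $X-C=B=O(t_k)$. For large $k$, $X$ then lies in a fixed compact subset of $\DD$, so $e-Y=O(t_k)$. This event has probability $O(t_k^\alpha)$. Since $\phi$ is uniformly continuous, $I_k-J_k=o(t_k^\alpha)$.

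Choosing $\phi,\psi\ge0$ for which both limits are positive, we see that $F_Z(t_k)/t_k^\alpha$ has a finite positive limit. Therefore
\[
\mu_X(\mathrm{d}x)\,(w(x)R)(\mathrm{d}b)\propto\mu_C(\mathrm{d}x)\,(\tw(e-x)R)(\mathrm{d}b)\quad\text{on }\DD\times\En.
\]
It follows that $\mu_X=\rho\,\mu_C$ with $\rho>0$. By \eqref{lawC}, both laws are equivalent to Lebesgue measure on $\DD$. Since $h_1$ is adapted to $w$, formula \eqref{gR} gives, for some constant $\kappa_3>0$,
\[
\tw(e-x)R=\kappa_3\,\rho(x)\,h_1(x)^{-1}R\quad\text{for almost every }x\in\DD.
\]
So $h_1$ is also adapted to $\tw$, and \eqref{gR} yields $\rho(x)\propto h_1(x)/h_1(e-x)$. Together with \eqref{lawC}, this gives $X\sim\BB(h_1h_3,h_2)$.
\end{proof}

The conclusion can be written in terms of generalized powers, for every pair of algorithms covered by the theorem.

\begin{theorem}[Beta and beta-Riesz distributions]\label{explicit}
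Under the assumptions of Theorem \ref{main}, let $U$ and $V$ be independent. Then there are two Jordan frames, with generalized powers $\Delta$ and $\Delta'$, and vectors $s_1,s_2,s_3\in\RR^r$, each satisfying \eqref{range}, such that $w_eY\sim\BR(s_3,s_1)$ in the first frame and $X\sim\BB(\Delta_{s_1+s_3},\Delta'_{s_2})$. Moreover:
\begin{enumerate}[\upshape(1)]
\item if $w=\tw$, or if one of the algorithms is $w_1$, the frames can be taken equal, so that $X\sim\BR(s_1+s_3,s_2)$;
\item if $w=\tw=w_1$, then $X\sim\BB(p_1+p_3,p_2)$ and $Y\sim\BB(p_3,p_1)$ for some numbers $p_i>n/r-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{adapt}, the orbit of $e$ under $G_{h_1}\cap G_{h_3}$ contains almost all of $\DD$. By Lemma \ref{group}, $h_1$ and $h_3$ are power functions of one frame. If $w=\tw$, the same argument applies to $G_{h_1}\cap G_{h_2}\cap G_{h_3}$. By (F1), a power function adapted to $w_1$ is a power of $\det$, and so belongs to every frame. The bounds on the parameters follow from \eqref{range} and the identity $(r-1)d/2=n/r-1$.
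\end{proof}

\begin{remark}\label{two}
Two frames may really be needed. For real $2\times2$ matrices, let $w$ and $\tw$ be the lower and upper triangular Cholesky algorithms; both satisfy all conditions of \cite{K1}. Take $h_1=\det^{3/2}$, $h_2(x)=x_{22}h_1(x)$ and $h_3(x)=x_{11}h_1(x)$ in Theorem \ref{direct}. The density of $X$ is proportional to
\[
(\det x)^{3/2}\,x_{11}\,(1-x_{22}).
\]
Suppose this were a beta-Riesz density. Its behaviour along rays at $0$ and at $e$ would show that $x_{11}$ and $x_{22}$ are power functions of the same frame. But the only linear function of the form $\Delta_1^a\det^b$ is $\Delta_1$. So $X$ is not beta-Riesz in any frame.
\end{remark}

\section{Distributions invariant under $K$}

It is shown in \cite{K1}, under the assumptions recalled in the introduction, that only beta laws remain when $X$ and $Y$ are $K$-invariant. In the following version no densities are assumed, the algorithm $w$ is arbitrary, and $\tw$ is restricted at a single point.

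\begin{theorem}[Invariant laws]
Let $w$ be any multiplication algorithm and let $\tw$ be one that is continuous at $e$. Let $X$ and $Y$ be independent random variables in $\DD$ with $K$-invariant laws, and let $Y$ be algebraically non-degenerate. If $U$ and $V$ are independent, then $X\sim\BB(p_1+p_3,p_2)$ and $Y\sim\BB(p_3,p_1)$ for some numbers $p_i>n/r-1$.
\end{theorem}
\begin{proof}
We have $w(x)=w_1(x)k_x$ with $k_x\in K$. By the invariance of $Y$, replacing $w$ by $w_1$ does not change the law of $(X,C)$, and hence that of $(U,V)$. So Theorem \ref{main} applies with $w=w_1$, and $h_1,h_3$ are powers of $\det$ by (F1). The invariance of $X$ then makes $h_2=\Delta_s$ invariant under $K$. The group $K$ realizes every permutation of a Jordan frame \cite[Corollary IV.2.7]{FK}, and $\Delta_s(\sum_j\lambda_jc_j)=\prod_j\lambda_j^{s_j}$. Therefore $s_1=\dots=s_r$.
\end{proof}

\section{On the assumptions}

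Both examples concern real symmetric $2\times2$ matrices, and juxtaposition of matrices denotes the ordinary product. The first shows that it is not enough to assume that $X$ and $Y$ lie in no affine hyperplane, even for the Cholesky algorithm.

\begin{example}
Let $w=\tw=w_2$. For $0\le a<b\le1$ put
\[
\gamma(a,b)=\int_a^b m(s)m(s)^\top\mathrm{d}s,\qquad m(s)=\bigl(1,\sqrt3\,(2s-1)\bigr)^\top.
\]
These matrices are positive definite, and $\gamma(0,1)=e$. There is a lower triangular matrix $l$ with diagonal $(1,b-a)$ such that $m(a+(b-a)s)=l\,m(s)$ for all $s$. Hence $\sqrt{b-a}\,l$ is the Cholesky factor of $\gamma(a,b)$, and
\[
w_2(\gamma(a,b))\,\gamma(p,q)=\gamma\bigl(a+(b-a)p,\ a+(b-a)q\bigr).
\]
Let $\xi$ and $\eta$ be independent real beta variables with parameters $(p_1+p_3,p_2)$ and $(p_3,p_1)$. For $X=\gamma(0,\xi)$ and $Y=\gamma(0,\eta)$ we get
\[
U=\gamma(\xi\eta,1),\qquad V=\gamma\Bigl(1-\frac{1-\xi}{1-\xi\eta},\,1\Bigr).
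\]
These are independent by the univariate property. The variables $X$ and $Y$ live on a curve, so they have no densities. The three entries of $\gamma(0,t)$ are polynomials of degrees $1$, $2$ and $3$, so neither variable is concentrated on an affine hyperplane.
\end{example}

The second example shows that continuity at $e$ cannot be dropped for both algorithms, even when densities exist.

\begin{example}
Write $x=o\lambda o^\top$ with $o\in SO(2)$ and $\lambda=\operatorname{diag}(\lambda_1,\lambda_2)$, $\lambda_1\ge\lambda_2$, taking $o=e$ when $x$ is scalar. Define
\[
w(x)y=\tw(x)y=o\lambda^{1/2}y\lambda^{1/2}o^\top.
\]
For non-scalar $x$ the matrix $o$ is unique up to sign. So this algorithm is well defined, homogeneous, and continuous off the scalar matrices. For $c=w(x)y$ we have
\[
\det(xc-cx)=(\lambda_1-\lambda_2)^2\,(\det x)\,y_{12}^2.
\]
Let $(X,C)$ have density proportional to $\det(xc-cx)$ on $\{0<c<x<e\}$, and put $Y=w(X)^{-1}C$. By this formula and \eqref{basic}, $X$ and $Y$ are independent, and $Y$ has density proportional to $y_{12}^2$ on $\DD$.

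The law of $(X,C)$ is invariant under $(x,c)\mapsto(e-c,e-x)$. So $(U,V)$ has the same law as $(X,Y)$, and $U$ and $V$ are independent. The density of $Y$ is continuous and has zeros in $\DD$, so $Y$ is not beta-Riesz.
\end{example}

We do not know whether Theorem \ref{main} remains true when the algorithms are assumed only to be continuous at $e$.

\begin{thebibliography}{99}
\bibitem{BW} K. Bobecka and J. Weso{\l}owski, Kshirsagar--Tan independence property of beta matrices and related characterizations, \emph{Bernoulli} 14 (2008), 749--763.
\bibitem{Bo} A. Borel, \emph{Linear Algebraic Groups}, 2nd ed., Springer, 1991.
\bibitem{CL} M. Casalis and G. Letac, The Lukacs--Olkin--Rubin characterization of Wishart distributions on symmetric cones, \emph{Ann. Statist.} 24 (1996), 763--786.
\bibitem{FK} J. Faraut and A. Kor\'anyi, \emph{Analysis on Symmetric Cones}, Oxford University Press, 1994.
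\bibitem{GSW} Y. Gyotoku, M. Sasada and J. Weso{\l}owski, Independence properties for tree beta models, arXiv:2609.15199.
\bibitem{HLZ} A. Hassairi, S. Lajmi and R. Zine, Beta-Riesz distributions on symmetric matrices, \emph{J. Statist. Plann. Inference} 133 (2005), 387--404.
\bibitem{HR} A. Hassairi and O. Regaig, Characterizations of the beta distribution on symmetric matrices, \emph{J. Multivariate Anal.} 100 (2009), 1682--1690.
\bibitem{IK} H. Ishi and B. Ko{\l}odziejek, Characterization of the Riesz exponential family on homogeneous cones, arXiv:1605.03896.
\bibitem{K1} B. Ko{\l}odziejek, Characterization of beta distribution on symmetric cones, \emph{J. Multivariate Anal.} 143 (2016), 414--423; arXiv:1501.02193.
\bibitem{K2} B. Ko{\l}odziejek, Multiplicative Cauchy functional equation on symmetric cones, \emph{Aequationes Math.} 89 (2015); arXiv:1307.3988.
\bibitem{K3} B. Ko{\l}odziejek, The generalized fundamental equation of information on symmetric cones, \emph{Aequationes Math.} 90 (2016); arXiv:1501.02575.
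\bibitem{KP} B. Ko{\l}odziejek and A. Piliszek, Independence characterization for Wishart and Kummer random matrices, \emph{REVSTAT} 18 (2020); arXiv:1706.09718.
\bibitem{LM} K. Lajk\'o and F. M\'esz\'aros, Functional equations arisen from the characterization of beta distributions, \emph{Aequationes Math.} 78 (2009), 87--99.
\bibitem{LPW} G. Letac, M. Piccioni and J. Weso{\l}owski, GIG random matrices and a Yang--Baxter extension of the Matsumoto--Yor property, arXiv:2602.12713.
\bibitem{OR} I. Olkin and H. Rubin, A characterization of the Wishart distribution, \emph{Ann. Math. Statist.} 33 (1962), 1272--1280.
\bibitem{P} D. Preiss, Geometry of measures in $\RR^n$: distribution, rectifiability, and densities, \emph{Ann. of Math.} 125 (1987), 537--643.
\bibitem{SW} V. Seshadri and J. Weso{\l}owski, Constancy of regressions for beta distributions, \emph{Sankhy\=a} 65 (2003), 284--291.
\bibitem{V1} \`E. B. Vinberg, The Morozov--Borel theorem for real Lie groups, \emph{Dokl. Akad. Nauk SSSR} 141 (1961), 270--273.
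\bibitem{V2} \`E. B. Vinberg, The theory of convex homogeneous cones, \emph{Trans. Moscow Math. Soc.} 12 (1963), 340--403.
\bibitem{W} J. Weso{\l}owski, On a functional equation related to an independence property for beta distributions, \emph{Aequationes Math.} 66 (2003), 156--163.
\end{thebibliography}

\end{document}
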